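\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\re}{\operatorname{Re}}

\title{Relaxed Douglas--Rachford Methods for Convex Feasibility:
Finite Termination without Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection and reflection methods for general convex sets usually reach a solution only in the limit, and finite termination is normally enforced by perturbing the sets or the steps. We show that for the Douglas--Rachford operator $T$, from which the circumcentered-reflection methods derive, over-relaxation alone is enough. If two closed convex subsets of a Hilbert space have a common interior point, the iteration $z\mapsto z+\lambda(Tz-z)$ reaches their intersection in finitely many steps for every $\lambda\in(1,2)$. The worst-case number of steps is polynomial in the Slater condition number, independently of the dimension, with an exponent between $\pi/\arcsin(\lambda-1)$ and $\pi/\arcsin(\lambda-1)+15$. The threshold $\lambda=1$ is exact: the unrelaxed method always converges superlinearly, but it can run forever on two discs. When one set is an affine subspace meeting the interior of the other, the unrelaxed method terminates as well. This extends Spingarn's theorem from polyhedra to arbitrary closed convex sets, and covers any finite number of sets and all strictly feasible semidefinite feasibility problems.
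\end{abstract}

\section{Introduction}

The convex feasibility problem asks for a point in the intersection of finitely many closed convex sets. Methods built from the individual projections and reflections converge under mild assumptions, but their iterates may all be infeasible, even when the intersection has interior. The usual remedy is to aim slightly inside the sets, by an amount prescribed through an exogenous sequence of parameters.

Guigues, Behling, and Henarejos \cite{GBH} recently studied the relaxed update
\begin{equation}\label{iter}
z_{k+1}=z_k+\lambda(Tz_k-z_k)
\end{equation}
for the operator $T$ of the centralized circumcentered-reflection method (cCRM), allowing a small over-relaxation. To obtain finite termination they pass to perturbed halfspaces, and they assume a Slater condition together with a linear decrease hypothesis. Their termination argument rests on the perturbations and does not use the overshoot in \eqref{iter}. This raises a question: can an arbitrarily small over-relaxation of a reflection step produce finite termination by itself?

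We answer it for the Douglas--Rachford operator, which the circumcentered methods were designed to accelerate. Let $A$ and $B$ be arbitrary closed convex sets whose intersection contains a ball of radius $r$ centered within distance $\kappa r$ of $z_0$. For every $\lambda\in(1,2)$ the iteration \eqref{iter} terminates, and for large $\kappa$ its worst-case number of steps $N_\lambda(\kappa)$ satisfies
\[
C_\lambda^{-1}\kappa^{\nu(\lambda)}\le N_\lambda(\kappa)\le C_\lambda\,\kappa^{\nu(\lambda)+15},
\qquad \nu(\lambda):=\frac{\pi}{\arcsin(\lambda-1)}.
\]
No polyhedrality, smoothness, or knowledge of $r$ is required. The exponent tends to infinity as $\lambda\downarrow1$, and termination can fail for every $\lambda\le1$. At $\lambda=1$ the convergence is nevertheless always superlinear.

In conic problems and in product-space formulations, one of the two sets is an affine subspace. If it meets the interior of the other set, we show that the classical method, with $\lambda=1$, already terminates. To our knowledge, this was previously known only for special sets, chiefly polyhedra and certain epigraphs.

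Section~\ref{s2} fixes the notation and reviews earlier work. Section~\ref{s3} constructs weighted averages of the iterates and bounds how many of them a run can contain. Section~\ref{s4} proves finite termination and the lower bound. Section~\ref{s5} treats the unrelaxed method, and Section~\ref{s6} treats affine constraints and several sets. Section~\ref{s7} lists the questions that remain.

\section{Preliminaries}\label{s2}

Throughout, $\mathcal H$ is a real Hilbert space, $\Ball(c,r)$ is a closed ball, and $A,B\subseteq\mathcal H$ are closed convex sets with $A\cap B\ne\varnothing$. We write $P_A$ for the projection and $R_A=2P_A-I$ for the reflection. Both are nonexpansive, and $a=P_Az$ if and only if $a\in A$ and $\ip{z-a}{x-a}\le0$ for all $x\in A$. Complex inner products are written $(\cdot,\cdot)$ and are linear in the first argument.

\begin{definition}[Relaxed Douglas--Rachford method]
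Let $T:=\frac12(I+R_BR_A)$, let $\lambda\in(0,2)$, and generate $(z_k)$ by \eqref{iter}. Set
\[
a_k:=P_Az_k,\quad u_k:=z_k-a_k,\quad b_k:=P_BR_Az_k,\quad v_k:=R_Az_k-b_k,
\]
and $d_k:=\|u_k+v_k\|$, $\mu_k:=\|u_k\|+\|v_k\|$. The point $a_k$ is the \emph{shadow} of $z_k$.
\end{definition}

With this notation,
\begin{gather}
a_k=z_k-u_k,\qquad b_k=z_k-2u_k-v_k,\qquad z_{k+1}=z_k-\lambda(u_k+v_k),\label{rel}\\
\ip{u_k}{x-a_k}\le0\quad(x\in A),\qquad \ip{v_k}{x-b_k}\le0\quad(x\in B).\label{normal}
\end{gather}

\begin{lemma}[Basic properties]\label{basic}
The sequence $(d_k)$ is nonincreasing. For every $x\in\mathcal H$,
\begin{align}
\ip{u_k+v_k}{Tz_k-x}&=\ip{u_k}{a_k-x}+\ip{v_k}{b_k-x},\label{split}\\
\|z_{k+1}-x\|^2&=\|z_k-x\|^2-\lambda(2-\lambda)d_k^2-2\lambda\ip{u_k+v_k}{Tz_k-x}.\label{fejer}
\end{align}
In particular, $\|z_k-x\|$ is nonincreasing for every $x\in A\cap B$.
\end{lemma}

\begin{proof}
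The iteration map $(1-\frac\lambda2)I+\frac\lambda2R_BR_A$ is nonexpansive, and $\lambda d_k=\|z_{k+1}-z_k\|$. Identity \eqref{split} follows from $Tz_k=a_k-v_k=b_k+u_k$, and \eqref{fejer} follows by expanding the square. By \eqref{normal}, the right side of \eqref{split} is nonnegative on $A\cap B$.
\end{proof}

\begin{definition}[Slater condition]
The data $(A,B,z_0)$ satisfy the \emph{Slater condition with constant} $\kappa\ge2$ if there are $c\in\mathcal H$ and $r>0$ such that $\Ball(c,r)\subseteq A\cap B$ and $\|z_0-c\|\le\kappa r$.
\end{definition}

\subsection{Reflection Methods and Finite Convergence}

Motzkin and Schoenberg \cite{MS} proved that reflections solve a finite system of linear inequalities in finitely many steps if its solution set has interior. Goffin \cite{Goffin} extended this to relaxation parameters close to $2$, how close depending on the system. For general convex constraints, finite convergence has been obtained by adding perturbation terms \cite{Fukushima,DPI,KRZ1,KRZ2} or by prescribing the step sizes \cite{BT}. The circumcentered-reflection method \cite{CRM} has finitely convergent versions of the first kind \cite{PACA,GBH}.

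The Douglas--Rachford method and its relaxation are analyzed in \cite{LM,EB}. Under the Slater condition the known general rate is linear \cite{BNP}. Spingarn \cite{Spingarn} proved finite termination for linear inequalities in the product-space formulation. Bauschke, Dao, Noll, and Phan \cite{BDNP} extended this to an affine subspace and a polyhedron, and to a hyperplane and an epigraph. Further special pairs of sets are studied in \cite{BD}, and pairs of cones in the plane in \cite{DDLR}. The proofs below use none of these results.

\section{Convergence Analysis of Relaxed Douglas--Rachford}\label{s3}

In this section $\lambda\in[1,2)$ and the Slater condition holds with constant $\kappa$. The plan is as follows. A long run contains many weighted averages of iterates on which the method acts almost as multiplication by a nonnegative number. Convexity forces a later average to be obtuse to an earlier one, after a rotation. The Slater condition keeps all these averages in a pointed cone, and this limits their number.

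\subsection{Linear convergence}

\begin{lemma}[Estimates under the Slater condition]\label{slater}
The sequence $(z_k)$ converges in norm to some $z^\star\in A\cap B$. For all $k$,
\[
d_k\le\mu_k\le\kappa d_k,\qquad \|z_k-z^\star\|\le5\kappa d_k,\qquad
d_{k+n}\le\tfrac12d_k\quad\text{if }n\ge14\kappa^2.
\]
In particular, $d_k=0$ if and only if $z_k\in A\cap B$.
\end{lemma}

\begin{proof}
If $\Ball(x,\delta)\subseteq A\cap B$, then \eqref{normal} and \eqref{split} give $\ip{u_j+v_j}{Tz_j-x}\ge\delta\mu_j$. The points $a_j,b_j,Tz_j$ lie within $\kappa r$ of $c$, so the choice $x=c$ yields $\mu_j\le\kappa d_j$. For any such ball, \eqref{fejer} also gives
\begin{equation}\label{tail}
2\delta\sum_{j\ge k}\mu_j\le\|z_k-x\|^2 .
\end{equation}
Hence $\sum_j\mu_j<\infty$, and $z_j,a_j,b_j$ converge to a common limit $z^\star\in A\cap B$.

Let $d_k>0$. If $d_k\ge r$, take $x=c$ and $\delta=r$. Otherwise, put
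\[
t=d_k/r,\qquad x=(1-t)\tfrac12(a_k+b_k)+tc,\qquad \delta=d_k/2.
\]
Since $\|a_k-b_k\|=d_k$, the ball $\Ball(x,\delta)$ lies in $(1-t)a_k+t\Ball(c,r)\subseteq A$, and likewise in $B$. Moreover, $\|z_k-x\|\le\|u_k\|+d_k/2+t\kappa r\le\frac52\kappa d_k$.

In both cases $\|z_k-z^\star\|\le2\|z_k-x\|\le5\kappa d_k$, and \eqref{tail} gives
$(n+1)d_{k+n}\le\sum_{j\ge k}\mu_j\le7\kappa^2d_k$.
\end{proof}

For the rest of this section we translate the sets so that $z^\star=0$. Then
\begin{equation}\label{size}
\max\{\|a_k\|,\|b_k\|\}\le\|z_k\|\le5\kappa d_k .
\end{equation}
Since $d_0\le\|z_0-c\|\le\kappa r$, there is $k_0=O(\kappa^2\log\kappa)$ such that $\|z_k\|\le r/2$ for $k\ge k_0$. Put $f:=-c/(\kappa r)$, so that $\|f\|\le1$. From $\ip{u_k}{a_k-c}\ge r\|u_k\|$ and its analogue for $v_k$, we obtain
\begin{equation}\label{margin}
\ip{f}{u_k+v_k}\ge\frac{\mu_k}{2\kappa},\qquad k\ge k_0 .
\end{equation}

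\subsection{Geometric averages of the iterates}

We average with geometrically growing weights. The idea is borrowed from oscillation theory, where an eventually positive solution of a linear difference equation yields a positive characteristic root \cite{GL}.

\begin{definition}[Packet]
A \emph{packet} on an integer interval $[k,l]$, with $k\ge k_0$ and $d_l>0$, is a triple
\[
(U,V,Z)=\sum_{j=k}^lw_j(u_j,v_j,z_j),\qquad w_j\ge0,\quad \sum_{j=k}^lw_j\mu_j=1 .
\]
It is \emph{$\eta$-accurate with ratio $p$} if $\|Z-p(U+V)\|\le\eta$.
\end{definition}

By \eqref{size} and \eqref{margin}, every packet satisfies
\begin{equation}\label{packet}
\|U\|+\|V\|\le1,\quad \|Z\|\le5\kappa,\quad \ip f{U+V}\ge\frac1{2\kappa},\quad \sum_jw_j\le\frac1{d_l}.
\end{equation}

\begin{lemma}[Existence of accurate packets]\label{exist}
Let $0<\eta\le1$, $K=\lceil600\kappa^3/\eta\rceil$, $k\ge k_0$, and $d_k>0$.
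\begin{itemize}
\item[A)] If $d_{k+1}\le d_k/K$, there is an $\eta$-accurate packet on $[k,k]$ with ratio $\lambda$.
\item[B)] If $\Lambda\ge1$, $n\ge22K^2\Lambda$, and $d_{k+n}\ge\ee^{-\Lambda n}d_k$, there is an $\eta$-accurate packet on a subinterval of $[k,k+n]$ with ratio
\[
p\in\bigl[\lambda/(1-\ee^{-2\Lambda}),\,40\kappa^2\bigr].
\]
\end{itemize}
\end{lemma}

\begin{proof}
A) With $w_k=1/\mu_k$, we have $\|Z-\lambda(U+V)\|=\|z_{k+1}\|/\mu_k\le5\kappa/K\le\eta$.

B) \textbf{Step 1: Choice of the interval.} Let $\varphi$ be the greatest convex minorant of the points $(j,\log d_j)$, $k\le j\le k+n$. It is piecewise linear and nonincreasing, and it equals $\log d_j$ at its vertices. Its total decrease is at most $\Lambda n$. Therefore the edges that extend beyond $k+n/2$ have slopes in $[-2\Lambda,0]$.

If one of these edges has horizontal length at least $K$, let $[k',l']$ be the interval below it. Otherwise, group these edges into consecutive intervals of length between $K$ and $2K$. There are at least $(n/2-K)/(2K)\ge4K\Lambda$ such intervals. On one of them, which we call $[k',l']$, the slope varies by at most $1/(2K)$.

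In both cases $l'-k'\ge K$, and on $[k',l']$ the function $\varphi$ lies at most $1$ below its chord. Let $\log\theta$ be the slope of this chord. Then $\theta\in[\ee^{-2\Lambda},1]$ and
\[
\theta^{k'-l'}d_{l'}=d_{k'},\qquad \theta^{k'-j}d_j\ge d_{k'}/\ee\quad(k'\le j\le l').
\]

\textbf{Step 2: Summation by parts.} By \eqref{rel},
\[
\lambda\sum_{j=k'}^{l'}\theta^{k'-j}(u_j+v_j)-(1-\theta)\sum_{j=k'}^{l'}\theta^{k'-j}z_j
=\theta z_{k'}-\theta^{k'-l'}z_{l'+1}.
\]
The right side has norm at most $10\kappa d_{k'}$, while $\sum_j\theta^{k'-j}\mu_j\ge Kd_{k'}/\ee$. The packet with weights proportional to $\theta^{k'-j}$ thus satisfies
\[
\|\lambda(U+V)-(1-\theta)Z\|\le\frac{30\kappa}K\le\frac{\eta}{20\kappa^2}\le\frac1{4\kappa}.
\]
Together with \eqref{packet}, this forces $1-\theta\ge1/(20\kappa^2)$. Dividing by $1-\theta$ proves the claim with $p=\lambda/(1-\theta)$.
\end{proof}

\subsection{Counting the packets}

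The following matrix inequality yields both our upper and our lower bound. It is a discrete form of the classical positivity of the kernel $(1-z\bar w)^{-\alpha}$ on the unit disc.

\begin{lemma}[A positive semidefinite matrix]\label{kernel}
Let $\alpha\in[0,1)$, $M\ge1$, and $D=\prod_{n=1}^{M-1}(1+\alpha/n)$. Let $G$ be the Hermitian matrix indexed by $0,\dots,M-1$ with
\[
G_{jj}=D,\qquad G_{jk}=\ee^{\ii\pi\alpha/2}\Bigl(2\sin\frac{\pi(j-k)}M\Bigr)^{-\alpha}\quad(j>k),
\]
and let $\omega_j=\ee^{\ii\pi\alpha j/M}$. Then $G-\omega\omega^*$ is positive semidefinite, and $D\le3M^\alpha$.
\end{lemma}

\begin{proof}
Write $(1-x)^{-\alpha}=\sum_n\chi_nx^n$. The coefficients are nonnegative and nonincreasing, $\chi_0=1$, and
$\sum_{n<M}\chi_n=D\le\ee^{\alpha(1+\log M)}\le3M^\alpha$.

Put $\zeta=\ee^{2\pi\ii/M}$ and $H_{jk}=\bar\omega_jG_{jk}\omega_k$. Since $1-\ee^{\ii t}=2\sin(t/2)\ee^{\ii(t-\pi)/2}$, we have $H_{jk}=(1-\zeta^{j-k})^{-\alpha}$ for $j\ne k$. Thus $H$ is circulant. For $0\le l<M$, its eigenvalues are
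\[
E_l=D+\sum_{j=1}^{M-1}(1-\zeta^j)^{-\alpha}\zeta^{-jl}
=D+\lim_{x\uparrow1}\Bigl(M\!\!\sum_{n\equiv l\ (\mathrm{mod}\ M)}\!\!\chi_nx^n-\sum_{n\ge0}\chi_nx^n\Bigr).
\]
By monotonicity, the first term in parentheses is at least $\sum_{n\ge l}\chi_nx^n$. For $l=0$ it is at least $M+\sum_{n\ge M}\chi_nx^n$. Hence $E_l\ge0$ for all $l$, and $E_0\ge M$. The eigenvector for $E_0$ is the all-ones vector $\mathbf 1$, so $H-\mathbf 1\mathbf 1^*$ is positive semidefinite. This is equivalent to the claim.
\end{proof}

For $\psi=0$, the proof of the next lemma reduces to the familiar perceptron argument \cite{Novikoff}.

\begin{lemma}[Vectors that are obtuse after a rotation]\label{ladder}
Let $\gamma\in(0,1)$, $0\le\psi\le(1-\gamma)\pi/2$, and $\rho>0$. Suppose that $f,\xi_0,\dots,\xi_{M-1}$ lie in the unit ball of a complex Hilbert space and satisfy
\[
|(\xi_j,f)|\ge\rho\quad\text{for all }j,\qquad
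\re\bigl(\ee^{\ii\psi}(\xi_j,\xi_k)\bigr)\le\gamma^3\rho^2/8\quad\text{for }j>k.
\]
Then $M\le\lceil4/\gamma\rceil\bigl(24/(\gamma\rho)^2\bigr)^{1/\gamma}$.
\end{lemma}

\begin{proof}
At the cost of the factor $\lceil4/\gamma\rceil$, pass to a subsequence on which the arguments of $(\xi_j,f)$ lie in an arc of length $\pi\gamma/2$. Relabel it and call its length $M$. Apply Lemma~\ref{kernel} with $\alpha=2\psi/\pi\le1-\gamma$. The arguments of $\omega_j(\xi_j,f)$ lie in an arc of length $\pi-\pi\gamma/2$, so
\[
\Bigl\|\sum_j\omega_j\xi_j\Bigr\|\ge M\rho\sin(\pi\gamma/4)\ge M\rho\gamma/2 .
\]
We also have $\sum_{j\ne k}|G_{jk}|\le2M\sum_{1\le n\le M/2}(4n/M)^{-\alpha}\le M^2/\gamma$. Since $G_{jk}=\ee^{\ii\psi}|G_{jk}|$ for $j>k$, Lemma~\ref{kernel} gives
\[
\frac{M^2\rho^2\gamma^2}4\le\sum_{j,k}G_{jk}(\xi_j,\xi_k)\le3M^{2-\gamma}+\frac{M^2\rho^2\gamma^2}8 .
\]
Therefore $M^\gamma\le24/(\gamma\rho)^2$.
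\end{proof}

\begin{lemma}[Number of separated packets]\label{count}
For every $p_0\in(1,2)$ there are $\eta_0\in(0,1)$ and $C>0$, depending only on $p_0$, with the following property. Let $\eta=\eta_0/\kappa^2$. Suppose that $M$ packets on successive intervals $[k_i,l_i]$ are $\eta$-accurate with ratios in $[p_0,40\kappa^2]$, and that
\begin{equation}\label{sep}
5\kappa\,d_{k_{i+1}}\le\eta\,d_{l_i},\qquad 1\le i<M.
\end{equation}
Then $M\le C\kappa^{\nu(p_0)+4}$.
\end{lemma}

\begin{proof}
Set
\[
\gamma=\frac2{\nu(p_0)},\qquad \rho^2=\frac{(p_0-1)^2(2-p_0)}{8\kappa^2},\qquad
\eta=\frac{(p_0-1)\gamma^3\rho^2}{48}.
\]

\textbf{Step 1: Two inequalities from convexity.} Let $i>j$, $n\in[k_i,l_i]$, and $n'\in[k_j,l_j]$. By \eqref{normal} and \eqref{size},
\[
\ip{u_n}{a_{n'}}\le\ip{u_n}{a_n}\le5\kappa d_{k_i}\|u_n\|,\qquad
\ip{v_n}{b_{n'}}\le5\kappa d_{k_i}\|v_n\|.
\]
Sum these with the weights of the two packets. By \eqref{rel}, \eqref{packet}, and \eqref{sep},
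\[
\ip{U_i}{Z_j-U_j}\le\eta,\qquad \ip{V_i}{Z_j-2U_j-V_j}\le\eta .
\]
Divide the packets into $\lceil40\kappa^2/\eta\rceil=O(\kappa^4)$ classes, in each of which the ratios are within $\eta$ of a common $p\ge p_0$. It suffices to show that each class has $O(\kappa^{2/\gamma})$ members. Within a class, $\|Z_j-p(U_j+V_j)\|\le2\eta$. Hence, for $i>j$,
\begin{equation}\label{two}
\ip{U_i}{(p-1)U_j+pV_j}\le3\eta,\qquad
\ip{V_i}{(p-2)U_j+(p-1)V_j}\le3\eta .
\end{equation}

\textbf{Step 2: A weighted sum of the inequalities.} Let $t=p_0/(2-p_0)$ if $p\le p_0/(p_0-1)$, and $t=p/(p-2)$ otherwise. In both cases $1<t\le p_0/(2-p_0)$. Adding $t$ times the second inequality in \eqref{two} to the first gives the coefficient matrix
\[
\begin{pmatrix}p-1&p\\ t(p-2)&t(p-1)\end{pmatrix}
=S+\begin{pmatrix}0&\sigma\\-\sigma&0\end{pmatrix},
\qquad \sigma=\frac{p-t(p-2)}2,
\]
with $S$ symmetric. Taking determinants, $t=\det S+\sigma^2$.

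In the first case, $\sigma$ decreases from $p_0$ to $0$ as $p$ runs through $[p_0,p_0/(p_0-1)]$. In the second case, $\sigma=0$. Thus $\sigma\ge0$ and $\sigma^2/t\le p_0(2-p_0)$. It follows that $\det S\ge t(p_0-1)^2$, and $S$ is positive definite. Define $\psi\in[0,\pi/2)$ by $\tan\psi=\sigma/\sqrt{\det S}$. Then $\cos\psi\ge p_0-1$, that is, $\psi\le(1-\gamma)\pi/2$.

\textbf{Step 3: Passage to complex vectors.} Write $S=L^\top L$ with $\det L>0$. In the complexification of $\mathcal H$, put
\[
\begin{pmatrix}X_i\\Y_i\end{pmatrix}=L\begin{pmatrix}U_i\\V_i\end{pmatrix},
\qquad \xi_i=\frac{X_i+\ii Y_i}{\sqrt{t(p-1)}} .
\]
The entries of $S$ have modulus at most $t(p-1)$, so $\|\xi_i\|\le1$ by \eqref{packet}. The weighted sum from Step 2 reads
\[
\ip{X_i}{X_j}+\ip{Y_i}{Y_j}+\tan\psi\,\bigl(\ip{X_i}{Y_j}-\ip{Y_i}{X_j}\bigr)\le3(1+t)\eta .
\]
Consequently,
\[
\re\bigl(\ee^{\ii\psi}(\xi_i,\xi_j)\bigr)\le\frac{3(1+t)\eta}{t(p-1)}\le\frac{6\eta}{p_0-1}=\frac{\gamma^3\rho^2}8,\qquad i>j.
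\]

\textbf{Step 4: The Slater margin.} Let $x=(\ip f{U_i},\ip f{V_i})^\top$. Then $\mathbf 1^\top x\ge1/(2\kappa)$, and a direct computation gives $\mathbf 1^\top S^{-1}\mathbf 1=(t-1)/\det S$. By the Cauchy--Schwarz inequality,
\[
|(\xi_i,f)|^2=\frac{x^\top Sx}{t(p-1)}\ge\frac{\det S}{4\kappa^2\,t(t-1)(p-1)}\ge\rho^2 .
\]
The last step uses $(t-1)(p-1)=t+1-2\sigma\le2/(2-p_0)$. Lemma~\ref{ladder} now bounds the size of the class by $O(\kappa^{2/\gamma})$.
\end{proof}

\section{Finite Termination for Two Convex Sets}\label{s4}

\subsection{Finite convergence}

For $\lambda>1$, every packet supplied by Lemma~\ref{exist} has a ratio bounded away from $1$. This is the only place where over-relaxation enters.

\begin{theorem}[Finite convergence under over-relaxation]\label{main}
For every $\lambda\in(1,2)$ there is $C_\lambda$ such that, whenever $(A,B,z_0)$ satisfy the Slater condition with constant $\kappa$,
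\[
z_k\in A\cap B\qquad\text{for all }k\ge C_\lambda\,\kappa^{\nu(\lambda)+15}.
\]
\end{theorem}

\begin{proof}
Implied constants depend only on $\lambda$. Take $\eta$ from Lemma~\ref{count} with $p_0=\lambda$, and take $K=O(\kappa^5)$ from Lemma~\ref{exist}. Put $\Lambda=\log K$ and $n=\lceil22K^2\Lambda\rceil=O(\kappa^{10}\log\kappa)$. By Lemma~\ref{slater}, there is a positive integer $g=O(\kappa^2\log\kappa)$ such that $5\kappa d_{k+g}\le\eta d_k$ for all $k$.

Consider an interval $[k,k+n]$ with $k\ge k_0$ and $d_{k+n}>0$. Either $d_{j+1}\le d_j/K$ for some $k\le j<k+n$, or $d_{k+n}\ge\ee^{-\Lambda n}d_k$. By Lemma~\ref{exist}, the interval therefore contains an $\eta$-accurate packet with ratio in $[\lambda,40\kappa^2]$.

If $d_N>0$ and $N\ge k_0+M(n+g)$, we can choose $M$ such intervals separated by gaps of length $g$. Their packets satisfy \eqref{sep}, so $M=O(\kappa^{\nu(\lambda)+4})$. Hence $d_N>0$ implies $N=O(\kappa^{\nu(\lambda)+14}\log\kappa)$, and Lemma~\ref{slater} completes the proof.
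\end{proof}

The bound depends on the starting point only through $\|z_0-c\|$. The relaxed cCRM steps of \cite{GBH}, with relaxation parameter in $(0,9/8)$, do not increase this distance. If such steps are alternated with runs of over-relaxed Douglas--Rachford steps of unbounded lengths, the combined method therefore terminates without perturbations.

\subsection{A lower bound}

The growth of the exponent as $\lambda\downarrow1$ is a property of the method, even for polyhedra.

\begin{theorem}[Lower bound on the termination time]\label{lower}
For every $\lambda\in(1,2)$ there is $C_\lambda$ with the following property. For each $M\ge1$ there are polyhedra $A,B\subseteq\mathbb R^{2M+1}$ and a point $z_0$, satisfying the Slater condition with constant $C_\lambda M^{1/\nu(\lambda)}$, such that neither $z_k$ nor $P_Az_k$ belongs to $A\cap B$ for $k<M$.
\end{theorem}

\begin{proof}
Let $\gamma=2/\nu(\lambda)$ and $\psi=(1-\gamma)\pi/2$. Then $\cos\psi=\lambda-1$ and $\sin\psi=\sqrt{\lambda(2-\lambda)}$.

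\textbf{Step 1: The normal vectors.} Apply Lemma~\ref{kernel} with $\alpha=\gamma$ and size $4M$. The leading $M\times M$ block of $G-\omega\omega^*$ is the Gram matrix of vectors $\xi_0,\dots,\xi_{M-1}\in\mathbb C^M$. They satisfy $\|\xi_j\|^2=D-1\ge\gamma$. For $j>k$, the number $\ee^{\ii\psi}G_{jk}$ is purely imaginary, and so
\[
\re\bigl(\ee^{\ii\psi}(\xi_j,\xi_k)\bigr)=-\cos\Bigl(\psi+\frac{\pi\gamma(j-k)}{4M}\Bigr)\le-\sin\frac{\pi\gamma}4\le-\frac\gamma2 .
\]
Regard $\mathbb C^M\times\mathbb R$ as a real Euclidean space. With $\tau=\frac12\sqrt{\gamma(\lambda-1)}$, put $X_j=(\xi_j;\tau)$ and $Y_j=(-\ii\xi_j;\tau)$. Then
\begin{equation}\label{signs}
\begin{aligned}
\ip{X_j}{X_k\cos\psi+Y_k\sin\psi}&=\re\bigl(\ee^{\ii\psi}(\xi_j,\xi_k)\bigr)+\tau^2(\cos\psi+\sin\psi),\\
\ip{Y_j}{Y_k\cos\psi-X_k\sin\psi}&=\re\bigl(\ee^{\ii\psi}(\xi_j,\xi_k)\bigr)+\tau^2(\cos\psi-\sin\psi).
\end{aligned}
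\end{equation}
Both quantities are negative for $j>k$ and positive for $j=k$.

\textbf{Step 2: The orbit and the sets.} For small $\delta>0$ and $0\le k<M$, define
\[
u_k=\frac{\delta^kX_k}{\sqrt{2-\lambda}},\qquad v_k=\frac{\delta^kY_k}{\sqrt\lambda},\qquad
z_k=\lambda\sum_{j=k}^{M-1}(u_j+v_j),
\]
and define $a_k,b_k$ by \eqref{rel}. As $\delta\downarrow0$,
\[
\delta^{-k}a_k\to\frac{X_k\cos\psi+Y_k\sin\psi}{\sqrt{2-\lambda}},\qquad
\delta^{-k}b_k\to\frac{Y_k\cos\psi-X_k\sin\psi}{\sqrt\lambda}.
\]
By \eqref{signs}, $\ip{X_j}{a_k}$ is negative for $k<j$, positive and of exact order $\delta^j$ for $k=j$, and $O(\delta^{j+1})$ for $k>j$. The same holds for $\ip{Y_j}{b_k}$. For small $\delta$, the polyhedra
\[
A=\bigcap_j\{x:\ip{X_j}{x-a_j}\le0\},\qquad B=\bigcap_j\{x:\ip{Y_j}{x-b_j}\le0\}
\]
therefore contain all the $a_k$ and all the $b_k$, respectively. Then \eqref{normal} holds, so $a_k=P_Az_k$ and $b_k=P_BR_Az_k$. Thus $z_0,\dots,z_{M-1}$ are the iterates of \eqref{iter}. We have $z_k\notin A$ because $u_k\ne0$. We have $a_k\notin B$ because $\ip{Y_k}{a_k-b_k}=\ip{Y_k}{u_k+v_k}>0$.

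\textbf{Step 3: The Slater constant.} Let $c=(0;-\|z_0\|)$ and $r=\tau\|z_0\|/\sqrt D$. Since $\|X_j\|,\|Y_j\|\le\sqrt D$, the functionals $\ip{X_j}{\cdot}$ and $\ip{Y_j}{\cdot}$ are nonpositive on $\Ball(c,r)$. Hence $\Ball(c,r)\subseteq A\cap B$, and
$\|z_0-c\|/r\le2\sqrt D/\tau=O(M^{\gamma/2})$.
\end{proof}

\section{Superlinear Convergence of the Unrelaxed Method}\label{s5}

For $\lambda<1$, termination already fails with $A=\mathbb R$, $B=(-\infty,0]$, and $z_0=1$, since then $z_k=(1-\lambda)^k$. At $\lambda=1$, Lemma~\ref{count} still excludes every linear rate.

\begin{theorem}[Superlinear convergence]\label{super}
If $\lambda=1$ and $\operatorname{int}(A\cap B)\ne\varnothing$, then $\|z_k-z^\star\|^{1/k}\to0$ for every $z_0$.
\end{theorem}

\begin{proof}
We may assume that $d_k>0$ for all $k$. Fix $\Lambda\ge1$ and put $p_0=1/(1-\ee^{-2\Lambda})\in(1,2)$. Take $\eta$ from Lemma~\ref{count}, $K$ from Lemma~\ref{exist}, and $n=\lceil22K^2\Lambda\rceil$.

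Suppose that $d_{k+n}\ge\ee^{-\Lambda n}d_k$ for infinitely many $k$. Since $d_k\to0$, part B) of Lemma~\ref{exist} then gives infinitely many $\eta$-accurate packets satisfying \eqref{sep}, with ratios in $[p_0,40\kappa^2]$. This contradicts Lemma~\ref{count}. Hence $\limsup_kd_k^{1/k}\le\ee^{-\Lambda}$. As $\Lambda$ is arbitrary and $\|z_k-z^\star\|\le5\kappa d_k$, the result follows.
\end{proof}

This conclusion cannot be strengthened to finite convergence. The obstruction appears for two circles that cross at a right angle.

\begin{theorem}[Nontermination for two discs]\label{discs}
Let $A,B\subseteq\mathbb R^2$ be the closed unit discs centered at $(-1,0)$ and $(0,-1)$, and let $\lambda=1$. Then $\operatorname{int}(A\cap B)\ne\varnothing$, but for some $z_0$ neither $z_k$ nor $P_Az_k$ ever belongs to $A\cap B$.
\end{theorem}

\begin{proof}
The point $(-\frac12,-\frac12)$ is interior to both discs. For small $x_0>0$, let
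\[
\Omega=\{(x,y):0<x\le x_0,\ 3/4\le y/x\le4/3\}.
\]
A point $z=(x,y)\in\Omega$ lies outside $A$. Up to errors $O(x^3)$,
\[
z-P_Az=(x+\tfrac12y^2,\ xy),\qquad R_Az=(-x-y^2,\ y-2xy).
\]
Both $P_Az$ and $R_Az$ have positive second coordinate, so they lie outside $B$. To the same order, $R_Az-P_BR_Az=(-xy,\ y-2xy+\frac12x^2)$. With $t=y/x$, we obtain
\[
Tz=x^2\bigl(t-\tfrac12t^2,\ t-\tfrac12\bigr)+O(x^3).
\]
For small $x_0$, the first coordinate of $Tz$ thus lies in $(0,x_0]$. The ratio of its second coordinate to its first is continuous on $\Omega$. It equals $\frac8{15}+O(x)<\frac34$ on the side $t=\frac34$, and $\frac{15}8+O(x)>\frac43$ on the side $t=\frac43$.

Consequently, every path in $\Omega$ joining these two sides has a closed subpath that $T$ maps to another such path. Repeating this argument gives a nested sequence of compact parameter intervals. A parameter common to all of them gives a point $z_0$ whose whole orbit stays in $\Omega$.
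\end{proof}

\section{Affine Constraints and Several Convex Sets}\label{s6}

When $A$ is affine, termination extends to $\lambda=1$. As in the polyhedral arguments of \cite{Spingarn,BDNP}, we test the iteration against a suitable normal vector at the limit. Here this vector is obtained by minimizing over the convex hull of the limiting normal directions, which requires no structure of $B$.

\begin{theorem}[Finite convergence with an affine subspace]\label{affine}
Let $A$ be a closed affine subspace with $A\cap\operatorname{int}B\ne\varnothing$, and let $\lambda\in[1,2)$. For every $z_0$ there is $z^\star\in A\cap B$ such that $P_Az_k=z^\star$ for all large $k$. If $\lambda=1$, then also $z_k=z^\star$ for all large $k$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Convergence.} Choose $c\in A$ and $r>0$ with $\Ball(c,r)\subseteq B$. Then $\ip{v_k}{b_k-c}\ge r\|v_k\|$, so \eqref{split} and \eqref{fejer} give $\sum_k\|v_k\|<\infty$. Write $v_k=g_k+h_k$, with $g_k$ parallel and $h_k$ orthogonal to $A$. By \eqref{rel},
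\begin{equation}\label{affrec}
a_{k+1}=a_k-\lambda g_k,\qquad u_{k+1}=u_k-\lambda(u_k+h_k).
\end{equation}
Thus $a_k$ converges in norm to some $z^\star\in A$. Since $|1-\lambda|<1$, we have $u_k\to0$, and hence $b_k\to z^\star\in B$. Translate so that $z^\star=0$. Then $A$ is a linear subspace and $a_k=\lambda\sum_{j\ge k}g_j$.

By \eqref{affrec}, it suffices to show that $v_k=0$ for all large $k$. Assume the contrary.

\textbf{Step 2: Choice of a normal vector.} Let $Q$ be the closed convex hull of the weak subsequential limits of $v_k/\|v_k\|$, taken over the indices with $v_k\ne0$. This set is nonempty and weakly compact. Since $b_k\to0$ in norm, every $w\in Q$ satisfies
\[
\ip wx\le0\quad(x\in B),\qquad \ip w{-c}\ge r .
\]
As $c\in A$, the second inequality gives $P_Aw\ne0$. Choose $\bar w\in Q$ minimizing $\|P_Aw\|$, and put $\bar g=P_A\bar w$ and $\bar h=\bar w-\bar g$. By minimality, $\ip{\bar g}w\ge\|\bar g\|^2>0$ on $Q$. It follows that $\ip{\bar g}{g_k}>0$ for all large $k$ with $v_k\ne0$.

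\textbf{Step 3: The contradiction.} Since
\[
P_Ab_k=a_k-g_k=(\lambda-1)g_k+\lambda\sum_{j>k}g_j ,
\]
we have $\ip{\bar g}{b_k}>0$ for all large $k$. But $\ip{\bar w}{b_k}\le0$, so
\[
\ip{\bar h}{u_k+h_k}=-\ip{\bar h}{b_k}>0 .
\]
In particular, $\bar h\ne0$. By \eqref{affrec}, the numbers $t_k=\ip{\bar h}{u_k}$ are eventually strictly decreasing. They tend to $0$, so they are eventually positive. Using \eqref{affrec} again,
\[
\lambda\ip{\bar h}{v_k}=(1-\lambda)t_k-t_{k+1}<0\qquad\text{for all large }k.
\]
Hence $\ip{\bar h}w\le0$ on $Q$. Taking $w=\bar w$ gives $\bar h=0$, a contradiction.
\end{proof}

The theorem applies, for example, to an affine subspace of symmetric matrices containing a positive definite matrix, with $B$ the positive semidefinite cone. Through Pierra's product space \cite{Pierra}, it also applies to any finite family of sets.

\begin{theorem}[Finite convergence for several sets]\label{many}
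Let $C_1,\dots,C_m\subseteq\mathcal H$ be closed convex sets with a common interior point, and let $\lambda\in[1,2)$. From arbitrary $z_{0,1},\dots,z_{0,m}$, define
\[
x_k=\frac1m\sum_{i=1}^mz_{k,i},\qquad
z_{k+1,i}=z_{k,i}+\lambda\bigl(P_{C_i}(2x_k-z_{k,i})-x_k\bigr).
\]
Then $(x_k)$ is eventually constant, and its final value belongs to $\bigcap_iC_i$.
\end{theorem}

\begin{proof}
This is \eqref{iter} in $\mathcal H^m$, with $A$ the diagonal and $B=C_1\times\dots\times C_m$. The shadow is $(x_k,\dots,x_k)$, and $A$ meets $\operatorname{int}B$. Apply Theorem~\ref{affine}.
\end{proof}

\section{Conclusions}\label{s7}

We determined the parameters $\lambda\in(0,2)$ for which the relaxed Douglas--Rachford method solves every strictly feasible convex problem in finitely many steps. For two sets with a common interior point, they are exactly those with $\lambda>1$. For an affine subspace meeting the interior of a convex set, they are exactly those with $\lambda\ge1$. In neither case are perturbed sets, constraint functions, or an error-bound hypothesis needed.

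Several questions remain. The exponents in Theorems~\ref{main} and~\ref{lower} differ by the additive constant $15$, and we expect the lower one to be correct. Theorems~\ref{affine} and~\ref{many} give no bound on the number of steps. Finally, our proofs use the linear relations \eqref{rel}, so they do not decide whether over-relaxed circumcenter steps terminate on their own.

\end{document}
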